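# EXACT INTERIOR PENALTY FUNCTIONS AND THE COMPLEXITY OF LINEAR PROGRAMS WITH A RANDOM OBJECTIVE

Claude

*Autonomous unpublished manuscript*

The Hölder interior penalty function of Yevtushenko and Zhadan is optimized over the choice of a Euclidean metric. For a linear program on a polytope with $n$ variables and $m$ constraints, the resulting convex auxiliary function is exact below a threshold, which is positive precisely when the solution is unique. This threshold is shown to bound the cost of finding the exact solution from a given interior point, by a randomized method in real arithmetic. If the objective is a combination of the constraint normals, scaled at the starting point, with independent coefficients uniform on $[0,1]$, the expected number of iterations is $O(n\log^3 m)$. The bound holds for every polytope, and involves no bit length or condition number. Smoothed bounds with only the objective perturbed are also obtained.

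## 1. Basic definitions

We study the linear programming problem

$$f_*=\min_{x\in X}f(x),\qquad f(x)=\langle c,x\rangle,\qquad X=\{x\in\mathbb E^n\mid s(x)\ge0\},\tag{1.1}$$

where $s_i(x)=\langle a_i,x\rangle-b_i$, $1\le i\le m$. Throughout, $c$ and the $a_i$ are nonzero, $X$ is bounded, and $X^0=\{x\mid s(x)>0\}$ is nonempty. The data are arbitrary real numbers. The solution set is denoted by $X_*$. A vector of Lagrange multipliers is a vector $w\ge0$ such that

$$f(x)-f_*=\langle w,s(x)\rangle\qquad\forall x\in\mathbb E^n.\tag{1.2}$$

**Definition 1** [1]. *A function $R(x,y)$ is an exact auxiliary function (e.a.f.) on $X\times Y$ if, for each $y\in Y$, its minimizers over $x\in X$ form the set $X_*$.*

Exact exterior penalties go back to Eremin [2] and Zangwill [3]. Yevtushenko and Zhadan [1] showed that interior penalties can also be exact. For instance, $f(x)-y\|s(x)\|_p$ with $p<0$ is an e.a.f. for $0<y<\|w\|_{p_*}$, where $p^{-1}+p_*^{-1}=1$. Its minimizers therefore reach the solution at a positive value of the parameter, which does not happen with the logarithmic barrier. The motivation in [1] is computational, but the work needed to reach the solution is not estimated there.

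We give such an estimate, after allowing the metric in the penalty to vary. If the solution is unique, the threshold of exactness $y_*$ is positive (Theorem 1). The exact solution can then be found from an interior point in $O(n\log^2m\,\log(5y_0/y_*))$ expected iterations, where $y_0$ describes the start (Theorem 2). For a random objective, with noise measured on the scale of the polytope at the starting point, $y_*$ is rarely small (Theorem 3). The expected number of iterations is then linear in $n$ up to logarithms, with no randomness in the constraints (Theorem 4).

Earlier bounds for the exact solution of (1.1) by interior point methods are of the following kinds.

- The classical bounds involve the bit length of the data [4], or the smallest positive slacks and multipliers at the solution [5]. The bounds in [6, 7] involve condition numbers of the constraint matrix. A random objective does not control these quantities.
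- The bound in [8] is of order $\sqrt m\log m$ times a sum of $m$ "straight line complexities". It may also lead to a polynomial bound for random objectives, but it is never below $m^{3/2}$.
- Probabilistic analyses such as [9, 10] take the constraint matrix to be random. When all data are perturbed, [10] gives about $\sqrt m$ iterations, up to a logarithm.

In the worst case, following the central path takes exponentially many steps for the logarithmic barrier [11] and for every self-concordant barrier [12]. We know of no earlier nearly linear bound in which the constraints are arbitrary and only the objective is random.

Several ingredients below are known. The optimal metric solves an extremal problem of Lewis [13]. The logarithm of our penalty is, up to constants, the barrier of Lee and Sidford [14], which generalizes that of Vaidya [15]. The potential function is modelled on Karmarkar's [4], and the rank-one changes of metric resemble those in [16]. Long least-squares steps appear in [5, 6], and least squares on randomly sampled rows in [17]. The new points are that exactness bounds the potential from below, and that a sampled step lowers it in expectation by a fixed amount, however many orders of magnitude the step must cross.

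An *operation* means an arithmetic operation, comparison or square root on real numbers, or the toss of a coin with a prescribed bias. A *basis* is a set $I$ of $n$ indices for which the matrix $A_I$ with rows $a_i$, $i\in I$, is nonsingular. For a positive definite matrix $Q$ put $\|a\|_Q=\langle a,Qa\rangle^{1/2}$. Let $q$ be the least even integer with

$$2^q\ge8m.\tag{1.3}$$

Since $m>n$, we have $q\ge4$. Also $q=O(\log m)$.

## 2. An exact auxiliary function with a variable metric

For $x\in X^0$ define

$$N(x,Q)=(\det Q)^{1/(2n)}\Big[\sum_{i=1}^m\Big(\frac{\|a_i\|_Q}{s_i(x)}\Big)^q\Big]^{-1/q},\qquad N(x)=\sup_{Q\succ0}N(x,Q).\tag{2.1}$$

On the boundary of $X$ put $N=0$. Multiplying $Q$ by a positive number does not change $N(x,Q)$. For fixed $Q$, the function $-N(x,Q)$ is the Hölder penalty of [1] with $p=-q$, applied to rescaled constraints. Set

$$R(x,y)=f(x)-yN(x),\qquad y_*=\inf_{x\in X^0}\frac{f(x)-f_*}{N(x)}.\tag{2.2}$$

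**Theorem 1.** *For $y>0$, the function $R(\cdot,y)$ is convex and continuous on $X$. It is an e.a.f. for $0<y<y_*$ and is not exact for any $y>y_*$. The threshold $y_*$ is positive if and only if* (1.1) *has a unique solution. For every basis $I$ and every multiplier vector $w$,*

$$y_*\ge n^{1+1/q}\Big(|\det A_I|\prod_{i\in I}w_i\Big)^{1/n}.\tag{2.3}$$

*Equality holds if the solution is unique and $I$ is the set of all constraints active there.*

**Proof.** Hadamard's inequality gives $\prod_{i\in I}\|a_i\|_Q\ge|\det A_I|(\det Q)^{1/2}$. Keep only the terms $i\in I$ in (2.1) and compare arithmetic and geometric means. This gives

$$N(x)\le n^{-1/q}\Big(\prod_{i\in I}s_i(x)\Big/|\det A_I|\Big)^{1/n}.\tag{2.4}$$

Every index belongs to some basis, so $N$ is finite and tends to zero at the boundary.

Regard (2.1) as a function of an arbitrary vector $s>0$. Write two positive definite matrices as $Q=C^T\Lambda C$ and $Q'=C^T\Lambda'C$, with $\Lambda,\Lambda'$ diagonal. For $0<\theta<1$ put $Q_\theta=C^T\Lambda^\theta\Lambda'^{\,1-\theta}C$. Then $\det Q_\theta=(\det Q)^\theta(\det Q')^{1-\theta}$, and Hölder's inequality gives $\|a\|_{Q_\theta}\le\|a\|_Q^\theta\|a\|_{Q'}^{1-\theta}$. Using $\theta s_i+(1-\theta)s_i'\ge s_i^\theta s_i'^{\,1-\theta}$ and Hölder's inequality again, we get

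$$N(\theta s+(1-\theta)s',Q_\theta)\ge N(s,Q)^\theta N(s',Q')^{1-\theta}.$$

Thus $N(s)$ is log-concave. It is also positively homogeneous of degree one, hence concave. The first assertion follows.

If $0<y<y_*$, then $R(x,y)-f_*\ge(1-y/y_*)(f(x)-f_*)$ on $X$, and $R=f_*$ on $X_*$. So $R$ is exact. If $y>y_*$, then $R<f_*$ at some interior point, and no solution minimizes $R$.

By (1.2), $f(x)-f_*\ge n\big(\prod_{i\in I}w_is_i(x)\big)^{1/n}$. Together with (2.4), this proves (2.3). If the solution $x_*$ is unique, it is a vertex. By strict complementarity [18], some $w$ is positive on all constraints active at $x_*$. These contain a basis, so $y_*>0$.

Suppose next that $\bar x\pm h$ are distinct solutions. Take $x_0\in X^0$, $x=\bar x+\varepsilon(x_0-\bar x)$ and $Q=\varepsilon^2\mathrm{Id}+hh^T$. The constraints active at $\bar x$ satisfy $\langle a_i,h\rangle=0$, so all ratios $\|a_i\|_Q/s_i(x)$ remain bounded as $\varepsilon\to0$. Hence $N(x)\ge\mathrm{const}\cdot\varepsilon^{1-1/n}$, while $f(x)-f_*=O(\varepsilon)$. Therefore $y_*=0$.

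In the case of equality, all $w_i$ with $i\in I$ are positive. Take $x=x_*+\varepsilon h$, where $\langle a_i,h\rangle=1/w_i$ for $i\in I$, and take $Q=(\sum_{i\in I}w_i^2a_ia_i^T)^{-1}$. Then $f(x)-f_*=n\varepsilon$. The ratios $\|a_i\|_Q/s_i(x)$ equal $1/\varepsilon$ for $i\in I$ and are bounded for the other indices. So $(f(x)-f_*)/N(x,Q)$ tends to the right-hand side of (2.3). □

The bound (2.3) involves the geometric mean of the basic multipliers, rather than the smallest of them. It is also unaffected by how close the inactive constraints pass to the solution.

## 3. A finite method

A *state* consists of a point $x\in X^0$, a number $\tau>0$ and a matrix $Q\succ0$. With it we associate

$$\alpha_i=\frac{a_i}{s_i(x)},\qquad\omega_i=\|\alpha_i\|_Q^q,\qquad\Omega=\sum_i\omega_i,$$

$$H=\sum_i\omega_i\alpha_i\alpha_i^T,\qquad G=\tau c-\sum_i\omega_i\alpha_i.$$

The equation $G=0$ says that $x$ minimizes $f-yN(\cdot,Q)$ for $y=\Omega/(\tau N(x,Q))$. Fix the constants

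$$d=\frac1{500\sqrt q}\le10^{-3},\qquad\beta=\frac1{100q}.$$

The method tests two conditions.

**Condition A.** $\|\alpha_i\|_{H^{-1}}\le6$ for all $i$.

**Condition B.** $\|G\|_{H^{-1}}\le d/100$.

Its input is a point $x_0\in X^0$, a matrix $Q_0\succ0$ and a number $\Delta\ge f(x_0)-f_*$. Put

$$y_0=\Delta/N(x_0,Q_0),$$

so that $y_0\ge y_*$. Scale $Q_0$ so that $\max_i\|\alpha_i\|_{Q_0}=1/2$, and start from $(x_0,n/\Delta,Q_0)$. Each iteration performs one of the following steps.

**Step 1 (change of metric).** If Condition A fails for an index $j$, put $h=H^{-1}\alpha_j$ and replace $Q$ by $Q+hh^T/(q\|h\|_{Q^{-1}}^2)$.

**Step 2 (centring).** If Condition A holds and Condition B fails, replace $x$ by
$$x-\frac d{200q}\,\frac{H^{-1}G}{\|G\|_{H^{-1}}}.$$

**Step 3 (contraction).** If both conditions hold, select each index $i$ independently with probability $p_i=\min(1,200q\omega_i)$. Put $\tilde\omega_i=\omega_i/p_i$ for the selected indices and $\tilde\omega_i=0$ for the others. If $\tilde H=\sum\tilde\omega_i\alpha_i\alpha_i^T$ is singular, leave the state unchanged. Otherwise compute

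$$z=\arg\min_{z'\in\mathbb E^n}\sum_i\tilde\omega_i\Big(\frac{s_i(z')}{s_i(x)}\Big)^2,\qquad\zeta_i=\frac{s_i(z)}{s_i(x)}.$$

Let $t$ be the supremum of the nonnegative numbers satisfying

$$t\zeta_i\ge-1\quad\forall i,\qquad\sum_i\omega_i[\min(t\zeta_i,1)]^2\le d^2.\tag{3.1}$$

If $t=\infty$, stop and return $z$. Otherwise put $\theta=1+\beta t$ and pass to the state

$$\big(z+(x-z)/\theta,\ \ \theta\tau,\ \ Q/\theta^2\big).$$

The numbers satisfying (3.1) form a closed interval, whose endpoint is found by sorting the $\zeta_i$. An iteration therefore takes $O(mn^2+m\log m)$ operations.

For the rest of this section, assume that the solution $x_*$ is unique. The analysis uses the potential

$$\Psi=\tau(f(x)-f_*)-n\ln\tau-\tfrac12\ln\det Q+\frac\Omega q-n-n\ln\frac{y_*}{2n}.\tag{3.2}$$

The method itself uses neither $f_*$ nor $y_*$.

**Lemma 1.** *In every state $\Psi\ge1/q$. In the initial state $\Psi\le n\ln(5y_0/y_*)$.*

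**Proof.** Put $\gamma=\tau(f(x)-f_*)>0$. By (2.1),

$$\Psi=\Big[\gamma-n-n\ln\frac\gamma n\Big]+n\ln\frac{2(f(x)-f_*)}{y_*N(x,Q)}+\frac{\Omega-n\ln\Omega}q .$$

The first term is nonnegative and the second is at least $n\ln2$. The third is at least $(n-n\ln n)/q\ge1/q-n\ln2$, by (1.3).

Initially $\gamma\le n$ and $\tau=n/\Delta$, so the first two terms add up to at most $n\ln(2y_0/y_*)$. Also $2^{-q}\le\Omega\le1/8$, so the third is at most $n\ln2+1/32$. □

We shall use the inequality

$$\frac{(1+u)^{-q}-1}q\le-u+qu^2\qquad\text{for }u\ge-\frac1{4q}.\tag{3.3}$$

It holds because, on this range, the second derivative of the left-hand side is at most $(q+1)e^{(q+2)/(4q-1)}\le2q$.

**Lemma 2.** *Steps 1 and 2 each lower $\Psi$ by at least $10^{-10}q^{-2}$.*

**Proof.** In Step 1 let $\ell=\langle\alpha_j,h\rangle=\|h\|_H^2>36$. From $\omega_j\ell^2\le\|h\|_H^2$ we get $\omega_j<1$. Hence $\|\alpha_j\|_Q<1$ and $\|h\|_{Q^{-1}}\ge\ell$. Put $\mu_i=\|\alpha_i\|_Q$ and $u_i=\langle\alpha_i,h\rangle/\|h\|_{Q^{-1}}$. Then $|u_i|\le\mu_i$ and $\sum\omega_iu_i^2\le1/\ell<1/36$. Separating the indices with $\mu_i\le1/2$ from the others gives

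$$\sum_i\mu_i^{q-2}u_i^2\le m2^{-q}+4\sum_i\omega_iu_i^2<\frac14 .$$

The step replaces $\mu_i^2$ by $\mu_i^2+u_i^2/q$. By the mean value theorem, $\Omega/q$ grows by at most

$$\frac1{2q}\Big(1+\frac1q\Big)^{q/2}\sum_i\mu_i^{q-2}u_i^2<\frac{0.21}q .$$

Meanwhile $\frac12\ln\det Q$ grows by $\frac12\ln(1+1/q)\ge0.4/q$. So $\Psi$ falls by at least $0.19/q$.

In Step 2 the displacement $h$ has $\|h\|_H=d/(200q)$. Condition A gives $|\langle\alpha_i,h\rangle|\le1/(4q)$, so the new point is interior. The new weights are $\omega_i(1+\langle\alpha_i,h\rangle)^{-q}$. By (3.3), the change in $\Psi$ is at most

$$\langle G,h\rangle+q\|h\|_H^2\le-\frac{d^2}{40000q}=-10^{-10}q^{-2}.\qquad\square$$

To analyse Step 3, put

$$\rho_i=\frac{s_i(x_*)}{s_i(x)}\ge0,\qquad\Gamma(t)=\sum_i\omega_i\min(t\rho_i,1).$$

The function $\Gamma$ measures how much weight would be released by contracting towards the unknown point $x_*$. The next lemma shows that contraction towards $z$ gains a fixed part of this amount, up to a small error.

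**Lemma 3.** *Suppose that Step 3 produces a point $z$. If $t=\infty$, then $z=x_*$. If $t<\infty$, the new point is interior and the change in $\Psi$ is at most*

$$\beta\big(0.03\,d^2-\tfrac12\Gamma(t)\big).\tag{3.4}$$

**Proof.** Let $J=\{i\mid t\zeta_i\ge1\}$ if $t<\infty$, and $J=\{i\mid\zeta_i>0\}$ if $t=\infty$. In both cases $\sum_{i\in J}\omega_i\le d^2$, by (3.1). Condition A then gives

$$H':=\sum_{i\notin J}\omega_i\alpha_i\alpha_i^T\succeq(1-36d^2)H.$$

Define $h$ by $H'h=G+\sum_{i\in J}\omega_i\alpha_i$, and put $\eta_i=\langle\alpha_i,h\rangle$. By Conditions A and B,

$$\|h\|_H\le\frac{d/100+6d^2}{1-36d^2}\le0.02\,d,\qquad|\eta_i|\le\frac12.$$

The definition of $h$ can be rewritten as

$$\tau c=\sum_{i\notin J}\omega_i(1+\eta_i)\alpha_i.\tag{3.5}$$

Taking the scalar product with $z-x_*$, we obtain

$$\tau(f(z)-f_*)=\sum_{i\notin J}\omega_i(1+\eta_i)(\zeta_i-\rho_i).\tag{3.6}$$

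If $t=\infty$, then all $\zeta_i\ge0$, so $z\in X$. Moreover $\zeta_i=0$ outside $J$, and (3.6) gives $f(z)\le f_*$. Hence $z=x_*$.

Now let $t<\infty$, and put $v_i=\min(t\zeta_i,1)$. The new slacks are $s_i(x)(1+\beta t\zeta_i)/\theta>0$. The new weights are

$$\omega_i(1+\beta t\zeta_i)^{-q}\le\omega_i(1+\beta v_i)^{-q}.$$

The quantity $n\ln\tau+\frac12\ln\det Q$ does not change, and $\tau(f(x)-f_*)$ changes by $\beta t\tau(f(z)-f_*)$. By (3.3) and (3.6), the change in $\Psi$, divided by $\beta$, is at most

$$\sum_{i\notin J}\omega_i\eta_iv_i+q\beta\sum_i\omega_iv_i^2-\sum_{i\notin J}\omega_i(1+\eta_i)t\rho_i-\sum_{i\in J}\omega_i .$$

By the Cauchy–Schwarz inequality and (3.1), the first term is at most $d\|h\|_H\le0.02d^2$. The second is at most $0.01d^2$. The last two together are at most $-\Gamma(t)/2$. □

It remains to show that $t$ is often large. Constraints of small total weight can displace the ordinary least-squares point far from $x_*$. The random sample is likely to omit all of them.

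We use the matrix Chernoff inequality [19] in the following form. Let $Z_k$ be independent positive semidefinite matrices of order $n$, with $\|Z_k\|\le L$ and $\sum\mathsf EZ_k=\mathrm{Id}$. Then

$$\mathsf P\Big\{\lambda_{\min}\Big(\sum Z_k\Big)\le\tfrac12\Big\}\le n\,e^{-1/(8L)}.\tag{3.7}$$

**Lemma 4.** *With probability at least $1/2$, Step 3 either stops or produces a number $t$ with $\Gamma(t)\ge d^2/4$.*

**Proof.** Apply (3.7) to the matrices $\tilde\omega_iH^{-1/2}\alpha_i\alpha_i^TH^{-1/2}$. Those with $p_i<1$ have norm at most $L=36/(200q)$. Those with $p_i=1$ are deterministic and can be split into pieces of norm at most $L$. Since $1/(8L)>q\ln2$, the inequality

$$\tilde H\succeq H/2\tag{3.8}$$

fails with probability at most $n2^{-q}\le1/8$. Note also that every selected index has $\tilde\omega_i\ge1/(200q)>d^2$.

Suppose first that $\sum_{\rho_i>0}\omega_i<d^2/4$. By Markov's inequality, $\sum_{\rho_i>0}\tilde\omega_i\le d^2$ with probability at least $3/4$. In that event every selected constraint is active at $x_*$. If (3.8) also holds, then $z=x_*$ and $t=\infty$, so the method stops.

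Otherwise there is a finite $T$ with $\Gamma(T)=d^2/4$. With probability at least $3/4$ we have $\sum\tilde\omega_i\min(T\rho_i,1)\le d^2$. In that event no selected index has $T\rho_i\ge1$, and so

$$T\sum_i\tilde\omega_i\rho_i\le d^2.$$

Assume (3.8) as well. The normal equations for $z$ read $\tilde H(x_*-z)=\sum\tilde\omega_i\rho_i\alpha_i$. With Condition A, they give $T\|z-x_*\|_H\le12d^2$. Thus $T\zeta_i=T\rho_i+u_i$, where

$$|u_i|\le72d^2\le1,\qquad\Big(\sum\omega_iu_i^2\Big)^{1/2}\le12d^2.$$

In particular $T\zeta_i\ge-1$, and

$$\Big(\sum_i\omega_i[\min(T\zeta_i,1)]^2\Big)^{1/2}\le\Gamma(T)^{1/2}+12d^2\le d .$$

So $T$ satisfies (3.1), and $t\ge T$. Since $\Gamma$ is nondecreasing, the assertion follows. □

**Theorem 2.** *Suppose that* (1.1) *has a unique solution. From any input $x_0\in X^0$, $Q_0\succ0$, $\Delta\ge f(x_0)-f_*$, the method stops with probability one and returns that solution exactly. The expected number of iterations is at most*

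$$10^{10}q^2\,n\ln(5y_0/y_*).$$

**Proof.** Let $U_k$ be the value of $\Psi$ after $k$ iterations, and put $U_k=0$ once the method has stopped. By Lemma 1, $U_k\ge0$, and stopping lowers $U_k$ by at least $1/q>\beta d^2/8$. By Lemmas 3 and 4, the conditional expectation of the change of $U_k$ in Step 3 is at most

$$\beta d^2\big(0.03-\tfrac1{16}\big)<-10^{-10}q^{-2}.$$

Lemma 2 gives the bound $-10^{-10}q^{-2}$ for the other steps. If $K$ is the number of iterations, we therefore have

$$\mathsf EU_{k+1}\le\mathsf EU_k-10^{-10}q^{-2}\,\mathsf P\{K>k\}.$$

Summing over $k$ gives $\mathsf EK\le10^{10}q^2U_0$, and Lemma 1 bounds $U_0$. The output is correct by Lemma 3. □

At termination, (3.5) also supplies exact Lagrange multipliers: $w_i=\omega_i(1+\eta_i)/(\tau s_i(x))$ outside $J$, and $w_i=0$ on $J$.

## 4. Random objective functions

We now fix the constraints and estimate the threshold when $c$ is random.

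**Theorem 3.** *Suppose that $X$ contains the unit ball centred at $x_0$, and let $Q_0=\mathrm{Id}$. Let $c$ have a probability density bounded by $\varphi^n$. Let $\Delta\ge f(x_0)-f_*$ be a random variable with $\mathsf E\Delta\le D$. Then the solution is almost surely unique, and*

$$\mathsf E\ln\frac{y_0}{y_*}\le2\ln\frac{20\,\varphi Dm}{n^2}.\tag{4.1}$$

*Moreover, for every $y>0$,*

$$\mathsf P\{y_*\le y,\ \Delta\le D\}\le\Big(\frac{14\,\varphi m\sqrt{yD}}{n^2}\Big)^n.\tag{4.2}$$

**Proof.** Multiplying a constraint by a positive number does not change $N$. We may therefore assume $s_i(x_0)=1$. Then $\|a_i\|\le1$ and $|\det A_I|\le1$. Also $N(x_0,\mathrm{Id})\ge m^{-1/q}\ge1/2$, so $y_0\le2\Delta$.

For each basis $I$ write $c=\sum_{i\in I}w_i^Ia_i$, and put

$$Z(c)=\sum_{I:\ w^I\ge0}\Big(|\det A_I|\prod_{i\in I}w_i^I\Big)^{-1/2}\exp\Big(-\frac nD\sum_{i\in I}w_i^I\Big).$$

In the expectation of each term, change variables from $c$ to $w^I$. The Jacobian is $|\det A_I|$, so

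$$\mathsf EZ\le\varphi^n\sum_I|\det A_I|^{1/2}\Big(\int_0^\infty w^{-1/2}e^{-nw/D}dw\Big)^n\le\Big(\frac{e\varphi m}n\sqrt{\frac{\pi D}n}\Big)^n.\tag{4.3}$$

The dual of (1.1) has a basic optimal solution. Hence one of the vectors $w^I$ in the sum, extended by zeros, is a multiplier vector. By (1.2) at $x_0$, its components add up to at most $\Delta$. Applying (2.3) to it gives

$$(n/y_*)^{n/2}\le Z\,e^{n\Delta/D}.\tag{4.4}$$

In particular $y_*>0$ almost surely, and uniqueness follows from Theorem 1. Further,

$$\ln\frac{y_0}{y_*}\le\ln\frac{2\Delta}n+\frac2n\ln Z+\frac{2\Delta}D .$$

Jensen's inequality and (4.3) give (4.1), since $\sqrt{2\pi}\,e^2<20$. Markov's inequality and (4.4) give (4.2), since $\sqrt\pi\,e^2<14$. □

Estimate (4.2) addresses the concern in [1] that the set $Y$ should be large and easy to locate. Combining (4.1) with Theorem 2 gives the main result.

**Theorem 4.** *Let $X$ be any polytope as in* (1.1), *let a point $x_0\in X^0$ be given, and let $0<\sigma\le1$. In each of the following cases the method finds the exact solution with probability one. The expectations are taken over the objective and the random choices of the method.*

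(a) *Let $c=\sum_i\lambda_ia_i/s_i(x_0)$, where the $\lambda_i\in[0,1]$ are independent and have densities bounded by $1/\sigma$. Take $Q_0=(\sum_ia_ia_i^T/s_i(x_0)^2)^{-1}$ and $\Delta=m$. Then the expected number of iterations is*
$$O\big(n\log^2m\,\log(m/\sigma)\big).$$

(b) *Let $X$ lie between the balls of radii $1$ and $r$ centred at $x_0$. Let $c=\bar c+\sigma\xi$, where $\|\bar c\|\le1$ and $\xi$ is a standard Gaussian vector. Take $Q_0=\mathrm{Id}$ and $\Delta=r\|c\|$. Then the expected number of iterations is*
$$O\big(n\log^2m\,\log(mr/\sigma)\big).$$

*The implied constants are absolute, and each iteration takes $O(mn^2+m\log m)$ operations.*

**Proof.** (a) For $x\in X$ we have $f(x_0)-f(x)=\sum\lambda_i(1-s_i(x)/s_i(x_0))\le m$, so $\Delta$ is admissible. A linear change of variables, with the corresponding change of $Q_0$, multiplies $N(x)$ and $N(x_0,Q_0)$ by the same constant. It therefore preserves $y_0/y_*$.

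Choose variables in which the vectors $\alpha_i=a_i/s_i(x_0)$ satisfy $\sum\alpha_i\alpha_i^T=\mathrm{Id}$. Then $Q_0=\mathrm{Id}$ and $\|\alpha_i\|\le1$, so $X$ contains the unit ball centred at $x_0$. By the Cauchy–Binet formula, some $n$ of the $\alpha_i$ have determinant at least $m^{-n/2}$ in absolute value. Conditioning on the coefficients of the other vectors shows that the density of $c$ is at most $(\sqrt m/\sigma)^n$. Now apply Theorems 3 and 2.

(b) Apply the same theorems with $\varphi=1/(\sqrt{2\pi}\,\sigma)$ and $D=r(1+\sqrt n)$. □

Since $X$ is bounded, every objective is a positive multiple of a vector of the form in (a). So (a) covers perturbations of an arbitrary objective, with no assumption on the shape of $X$ or the position of $x_0$. Uniform coefficients correspond to $\sigma=1$ and give $O(n\log^3m)$ iterations.

## 5. The central path

The threshold $y_*$ also controls a classical central path. The universal barrier of Nesterov and Nemirovskii [20] is

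$$F(x)=\ln\operatorname{vol}(X-x)^\circ,$$

where $(X-x)^\circ=\operatorname{conv}\{-a_i/s_i(x)\}$ is the polar set. It is self-concordant with parameter $n$ [21]. We need only the consequence that $M=e^{-F/n}$ is concave. Put $\tau_0=n/\Delta$.

**Definition 2.** *A continuous curve $x_\tau\in X^0$, $\tau\ge\tau_0$, follows the central path with accuracy $\delta$ if*

$$\tau f(x_\tau)+F(x_\tau)\le\min_{X^0}(\tau f+F)+\delta\qquad\forall\tau\ge\tau_0.$$

*It has $k$ links if $[\tau_0,\infty)$ splits into $k$ intervals, on each of which the curve stays on a straight line.*

**Theorem 5.** (a) *If the solution is unique, then for each $\delta>0$ some curve that tends to the solution follows the central path with accuracy $\delta$ and has at most*

$$1+\delta^{-1}n\ln(4n^{3/2}y_0/y_*)$$

*links. For $\delta=1$, the expectation of this number is $O(n\log(m/\sigma))$ in case* (a) *of Theorem 4, and $O(n\log(mr/\sigma))$ in case* (b).

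(b) *For each even $n$, there is an instance of case* (b) *of Theorem 4, with $m=4n$, $r=\sqrt n$, $\bar c=0$ and $\sigma=1$, for which accuracy $1$ requires on average at least $\kappa n$ links. Here $\kappa>0$ is an absolute constant.*

**Proof.** (a) We first show that

$$N(x)/2\le M(x)\le2n^{3/2}N(x).\tag{5.1}$$

For every $Q$, the polar set lies in the ellipsoid $\{\alpha\mid\|\alpha\|_Q\le\Omega^{1/q}\}$, whose volume is at most $(2/N(x,Q))^n$. This gives the left inequality.

For the right inequality, choose a basis $I$ that maximizes the absolute value $P$ of the determinant of the vectors $\alpha_i=a_i/s_i(x)$, $i\in I$. Put $Q=(\sum_{i\in I}\alpha_i\alpha_i^T)^{-1}$. Cramer's rule gives $\|\alpha_i\|_Q\le\sqrt n$ for all $i$, so $N(x)\ge P^{-1/n}/(2\sqrt n)$. The polar set contains a simplex of volume $P/n!$, so $M(x)\le nP^{-1/n}$. This proves (5.1).

In the variables $\xi=\tau(x-x_*)$ and $\tau$, consider

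$$\Phi(\xi,\tau)=\tau(f(x)-f_*)+F(x)-n\ln\tau=\langle c,\xi\rangle-n\ln\big[\tau M(x_*+\xi/\tau)\big].$$

This function is jointly convex, because $M$ is concave. It also equals $\langle c,\xi\rangle+\ln\operatorname{vol}(\tau(X-x_*)-\xi)^\circ$. Since the sets $\tau(X-x_*)$ increase with $\tau$, it is nonincreasing in $\tau$. Hence $V(\tau)=\min_\xi\Phi(\xi,\tau)$ is continuous and nonincreasing. By (5.1),

$$V(\tau_0)\le n+n\ln\frac{2y_0}n,\qquad V(\infty)\ge n+n\ln\frac{y_*}{2n^{5/2}}.$$

Choose $\tau_0<\dots<\tau_k$ so that $V$ falls by $\delta$ between consecutive values and $V(\tau_k)-V(\infty)\le\delta$. Then $k\le\delta^{-1}n\ln(4n^{3/2}y_0/y_*)$. Let $\xi(\tau)$ interpolate the minimizers at these values affinely, and keep it constant after $\tau_k$.

On the piece that begins at $\tau_j$ we have $\Phi(\xi(\tau),\tau)\le V(\tau_j)\le V(\tau)+\delta$. On each piece, $x_\tau=x_*+\xi(\tau)/\tau$ is affine in $1/\tau$. This is the required curve. The expectations follow from (4.1), as in Theorem 4.

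(b) Let $X$ be the product of the $n/2$ octagons

$$|x'|\le1,\qquad|x''|\le1,\qquad|x'|+|x''|\le2-\varepsilon^{4j},\qquad j=1,\dots,n/2,$$

where $\varepsilon$ is small. If $h_K$ is the support function of a convex body $K$ with $0$ in its interior, then $n!\operatorname{vol}K^\circ=\int e^{-h_K}$. Hence $F$ is, up to a constant, the sum of the universal barriers of the octagons. Accuracy $1$ for $X$ therefore implies accuracy $1$ in each plane.

Call $j$ *good* if the components $c',c''$ of $c$ in the $j$-th plane satisfy $1\le c'\le2$ and $56\le c''/(c'-c'')\le57$. This event has a fixed positive probability. For a good $j$, put

$$\eta=\varepsilon^{4j},\qquad u=1+x',\qquad v=1+x'',\qquad\ell=u+v-\eta.$$

We examine the curve at $\tau=\varepsilon/\eta$, $1/(\varepsilon\eta)$ and $1/(\varepsilon^2\eta)$. All three values exceed $\tau_0$ when $\varepsilon$ is small.

Dilate the plane by $\tau$ and let $\varepsilon\to0$. At the first value, the octagon tends to the cone $u,v\ge0$. At the other two, it tends to the cone $u,\ell\ge0$. Up to additive constants, the planar part of $\tau f+F$ converges locally uniformly in the open cone to

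$$(t_1-1-\ln t_1)+(t_2-1-\ln t_2).$$

Here $(t_1,t_2)=\tau(c'u,c''v)$ at the first value, and $(t_1,t_2)=\tau((c'-c'')u,c''\ell)$ at the other two. The convergence is uniform over good $(c',c'')$. The limit vanishes at $(1,1)$ and exceeds $1$ on the boundary of the square $[1/7,4]^2$. By convexity, for small $\varepsilon$, accuracy $1$ forces $(t_1,t_2)$ into this square.

It follows that $\ell$ decreases strictly through the three points. At the first point $u-\ell=\eta-v<0$. At the second $u\ge2\ell$, so $u-\ell$ is positive and of order $\varepsilon\eta$. At the third $u-\ell=O(\varepsilon^2\eta)$. Thus the affine function $u-\ell$ is strictly largest at the middle point, and the three points are not collinear.

The ranges of $\tau$ used for different $j$ are disjoint. So the number of links is at least the number of good indices. □

Thus, for these random objectives, the central path of the universal barrier needs a nearly linear number of links on average, although the worst case is exponential [12]. The octagons also show why a bound in terms of the smallest positive slack cannot give Theorem 4: at every vertex this slack is at most $\varepsilon^4$.

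We close with the limits of these results. The ratio $y_0/y_*$ is unbounded over all objectives, so Theorem 2 does not give a strongly polynomial method for the worst case. An interior starting point must be supplied. The operation counts refer to exact real arithmetic, and the constants have not been optimized. The lower bound in Theorem 5 concerns curves near this central path, and we do not know whether another method could need substantially fewer than $n$ iterations.
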